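# On the Value of Two-Way Cooperation over the Gaussian Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the cognitive interference channel with partially cooperating destinations (CIC-PC), the cognitive destination relays for the primary destination but hears nothing in return. We ask how much the missing reverse link is worth. We consider the real Gaussian CIC-PC with fixed gains in which every transmitter reaches the primary destination, the source-to-destination gain matrix is invertible, and the noises are not fully correlated. When all transmitters have the same large power $P$, we give a closed-form expression that exceeds the largest primary rate by $\Theta(2^{R_1}/\sqrt P)$ bits, where $R_1$ is the cognitive rate. An ideal reverse link adds only $O(2^{R_1}/\sqrt P)$ bits, and this order is exact when $R_1$ is at least a certain constant away from both ends of its range. When the relay power grows without bound but is negligible compared with $P$, we determine the entire capacity region to within a vanishing gap. In both cases the relay transmits its own noise, filtered and reduced modulo a lattice.

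## I. Introduction

The cognitive interference channel (CIC) [1] has two source–destination pairs, and its cognitive source also knows the message of the primary source. Chu and Su [2], [3] allowed the cognitive destination (destination 1) to relay for the primary destination (destination 2), which gives the CIC-PC. Kazemi and Hashemgeloogerdi [4] gave an upper bound for this channel, and capacity results for degraded channels and a semideterministic class. The degraded Gaussian case was treated in [5].

Every CIC-PC becomes degraded if destination 1 is shown the output of destination 2. The general channel is thus separated from the solved one by a single link, which runs opposite to the relay link. In this paper, we ask what that link is worth. It gives destination 1 a second antenna, so one would expect it to provide an array gain at every signal-to-noise ratio.

We answer the question for Gaussian channels that satisfy the regularity conditions of Definition 1, and we study two power regimes. With equal powers $P$, the one-way channel already attains the two-antenna performance up to $O(2^{R_1}/\sqrt P)$ bits. A new upper bound shows that this order is exact away from the two ends of the boundary. This determines the boundary to within a vanishing gap wherever $2^{2R_1}=o(P)$, but only to within a constant where $2^{2R_1}$ is comparable to $P$. With a weak relay, whose power tends to infinity more slowly than $P$, we obtain the whole region to within a vanishing gap. We know of no earlier characterization of either kind for this channel. Except for at most one value of the noise correlation, these rates cannot be reached if destination 2 decodes the relay codeword.

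The closest earlier results concern other models. Gastpar, Lapidoth, Steinberg and Wigger [6] showed that retransmitting past noise attains the cooperative sum rate of the Gaussian broadcast channel at high power. They need noiseless feedback to the source, whereas our sources have no feedback. Prabhakaran and Viswanath [7] found the sum capacity of the noncognitive interference channel with cooperating destinations to within a constant. We borrow their anticausal precoding, which lets a destination null interference. We also use the binning of the semideterministic CIC [8] and dithered lattice reduction [9], [10]. Our first upper bound follows the argument of [11]–[13], and the second uses an auxiliary noise in the manner of [14], [15]. The new ingredients are the folded relay filter of Lemma 1 and the bound (6).

Section II defines the model, and Section III proves the upper bounds. Section IV states a lower bound and derives the two capacity results. The lower bound is proved in the Appendix.

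## II. Notations and Definitions

### A. Notations

Logarithms are to base 2, and $h(\cdot)$ is differential entropy. For a random sequence $X^n$ we write $\|X\|^2=\frac1n\sum_i\mathbb E X_i^2$, so that $h(X^n)\le\frac n2\log 2\pi e\|X\|^2$. Boldface letters denote blocks of symbols. Outside the Appendix, constants implied by $O(\cdot)$ depend only on the channel gains and the noise correlation.

### B. Definitions

**Definition 1.** The Gaussian CIC-PC has real inputs $X_1$ (cognitive source), $X_2$ (primary source) and $X_r$ (relay), and outputs

$$
\begin{aligned}
Y_1&=F_1+Z_1, & F_1&=X_1+aX_2,\\
Y_2&=F_2+Z_2, & F_2&=bX_1+dX_2+cX_r .
\end{aligned}\tag{1}
$$

The noise pairs $(Z_1,Z_2)$ are i.i.d. centered Gaussian, with unit variances and correlation $\rho$. The channel is *regular* if $b,c,d>0$, $|\rho|<1$ and $\delta:=d-ab\ne0$.

We assume regularity throughout. Negative values of $b,c,d$ can be removed by sign changes, and fixed ratios between the powers can be absorbed into the gains. Note that $F_2=bF_1+\delta X_2+cX_r$.

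**Definition 2.** A code of length $n$ has independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. The input $X_1^n$ is a function of $(W_1,W_2)$, $X_2^n$ is a function of $W_2$, and $X_{r,i}$ is a function of $Y_1^{i-1}$. The energy of each source is at most $nP$, and that of the relay is at most $nP_r$. Destination $j$ estimates $W_j$ from $Y_j^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

**Definition 3.** In the *enhanced* channel, destination 1 observes $(Y_1,Y_2)$, both for relaying and for decoding. For $0\le R_1\le\frac12\log(1+P)$, let $C(R_1)$ and $C^+(R_1)$ be the largest $R_2$ in the capacity regions of the CIC-PC and of the enhanced channel, respectively.

The value of an ideal reverse link is therefore $C^+-C$. To express the results, put

$$
D=Z_2-bZ_1,\qquad \nu=\operatorname{Var}D=1-2\rho b+b^2,\qquad \theta=\frac{1-\rho b}{\nu},\qquad Z_0=Z_2-\theta D. \tag{2}
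$$

Then $Z_0$ and $D$ are independent, and

$$
\operatorname{Var}Z_0=g:=\frac{b^2(1-\rho^2)}{\nu},\qquad \operatorname{Var}(\theta D)=1-g,\qquad bZ_1=Z_0+(\theta-1)D. \tag{3}
$$

Since $1-g=(1-\rho b)^2/\nu$ and $b^2-g=b^2(b-\rho)^2/\nu$, we have $0<g\le g_0:=\min\{1,b^2\}$. Equality $g=g_0$ holds only if $\rho=\min\{b,1/b\}$. Finally, let

$$
s=2^{2R_1},\qquad A=b+c+d,\qquad \phi(x)=1-g+gx,\qquad \psi(\tau)=b^2+d^2+2bd\sqrt{1-\tau}. \tag{4}
$$

## III. Upper Bounds for the Gaussian CIC-PC

This section gives three bounds. The first holds even with the reverse link. The second reflects a conflict specific to one-way cooperation: whatever the relay must learn in order to transmit coherently has to reach it through $Y_1$, alongside $W_1$.

**Theorem 1.** *(i) If $P_r=P$, every rate pair in the capacity region of the enhanced channel satisfies*

$$
R_2\le \bar C(R_1):=\frac12\log\frac{1+A^2P}{\phi(s)} . \tag{5}
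$$

*(ii) If $P_r=P$, every rate pair in the capacity region of the CIC-PC satisfies, for some $v\in[0,4P]$,*

$$
2^{2R_2}\phi(s)\le\min\left\{1+A^2P-\gamma v,\ \frac{10(1+\lambda v)^2}{s}\right\}, \tag{6}
$$

*where $\gamma=c\min\{b,d\}$ and $\lambda=\max\{A,1+|a|\}^2$.*

*(iii) For any $P_r$, every rate pair in the capacity region of the CIC-PC satisfies $\tau:=(s-1)/P\le1$ and*

$$
2^{2R_2}\phi(s)\le 1+\left(\sqrt{\psi(\tau)P}+c\sqrt{P_r}\right)^2 . \tag{7}
$$

*Proof.* Consider codes for the enhanced channel with vanishing error probability, and let $\epsilon_n\to0$ be the term in Fano's inequality. Define $U_i=(W_2,Y_1^{i-1},Y_2^{i-1})$ and $Y_{0,i}=bX_{1,i}+Z_{0,i}$. We first bound $R_1$:

$$
n(R_1-\epsilon_n)\le I(W_1;Y_1^n,Y_2^n|W_2)=\sum_i I(W_1;Y_{0,i},D_i|U_i) \tag{8}
$$

$$
=\sum_i h(Y_{0,i}|U_i)-\frac n2\log2\pi eg. \tag{9}
$$

Here (8) holds because $U_i$ determines $X_{2,i}$ and $X_{r,i}$, and given these, $(Y_{1,i},Y_{2,i})$ and $(Y_{0,i},D_i)$ determine each other. Equality (9) holds because $D_i$ is independent of $(W_1,U_i,Y_{0,i})$. Next,

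$$
h(Y_2^n|W_2)\ge\sum_i h(Y_{0,i}+\theta D_i|U_i)\ge\sum_i\frac12\log\left(2^{2h(Y_{0,i}|U_i)}+2\pi e(1-g)\right) \tag{10}
$$

$$
\ge\frac n2\log 2\pi e\,\phi\big(2^{2(R_1-\epsilon_n)}\big), \tag{11}
$$

where (10) uses conditioning and the conditional entropy power inequality [16], and (11) follows from convexity and (9). Since $n(R_2-\epsilon_n)\le h(Y_2^n)-h(Y_2^n|W_2)$, we obtain

$$
R_2+\frac12\log2\pi e\,\phi(s)\le\frac1n h(Y_2^n)+o(1). \tag{12}
$$

It remains to bound $h(Y_2^n)$ in three ways. Part (i) follows from $\|Y_2\|^2=1+\|F_2\|^2\le1+A^2P$.

For part (ii), take a code for the CIC-PC and let $v=\max_{j=1,2}\|X_j-X_r\|^2$. Expanding the squares gives

$$
\begin{aligned}
\|F_2\|^2={}&A\left(b\|X_1\|^2+d\|X_2\|^2+c\|X_r\|^2\right)\\
&-bc\|X_1-X_r\|^2-cd\|X_2-X_r\|^2-bd\|X_1-X_2\|^2\le A^2P-\gamma v,
\end{aligned}\tag{13}
$$

which yields the first term in (6). For the second term, we limit what the relay can learn about $W_2$:

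$$
\begin{aligned}
I(W_2;Y_1^n)&=I(W_1,W_2;Y_1^n)-I(W_1;Y_1^n|W_2)\\
&\le\sum_i h\big(Y_{1,i}-(1+a)X_{r,i}\big)-\frac n2\log2\pi e-n(R_1-\epsilon_n)\\
&\le\frac n2\log\frac{1+\lambda v}{s}+n\epsilon_n .
\end{aligned}\tag{14}
$$

The first inequality holds because $Y_1^{i-1}$ determines $X_{r,i}$, and the second because $\|F_1-(1+a)X_r\|\le(1+|a|)\sqrt v$.

Now let $J^n$ be $Y_2^n$ plus independent white Gaussian noise of variance $t=1+A^2v$. Then

$$
h(Y_2^n)\le h(J^n)\le I(W_2;Y_1^n)+h(J^n|Y_1^n)-h(J^n|Y_1^n,W_2)+h(J^n|W_2) \tag{15}
$$

$$
\le I(W_2;Y_1^n)+\frac n2\log\left(2\pi e\,\frac{2t\cdot5t}{t}\right). \tag{16}
$$

Inequality (15) uses $I(W_2;J^n)\le I(W_2;Y_1^n,J^n)$. For (16), note that $Y_1^n$ determines $X_r^n$ and $\|J-AX_r\|^2\le1+t+A^2v=2t$. Likewise, $W_2$ determines $X_2^n$ and $\|J-AX_2\|^2\le1+t+4A^2v\le5t$. The subtracted entropy is at least that of the added noise. Combining (12), (14) and (16) along a subsequence on which $v$ converges proves (ii).

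For part (iii), let $\bar X_{1,i}=\mathbb E[X_{1,i}|W_2]$ and $u=\|X_1-\bar X_1\|^2\le P$. Fano's inequality gives $R_1-\epsilon_n\le\frac12\log(1+u)$, so $u\ge\tau P-o(1)$. Moreover,

$$
\frac1n\sum_i\mathbb E X_{1,i}X_{2,i}=\frac1n\sum_i\mathbb E\bar X_{1,i}X_{2,i}\le\sqrt{(P-u)P}.
$$

Hence $\|bX_1+dX_2\|^2\le\psi(\tau)P+o(1)$. The triangle inequality and (12) give (7). ∎

## IV. Capacity Results for the Gaussian CIC-PC

We treat equal powers first and a weak relay second. Both results rest on the following lower bound, which is not asymptotic in the powers.

**Theorem 2.** *Let $\alpha\ge1$ and $Q>0$. Let $(X_1,X_2,X_r)$ be centered Gaussian with nonsingular covariance, and suppose that*

$$
\operatorname{Var}X_1+Q<P,\qquad \operatorname{Var}X_2<P,\qquad \operatorname{Var}X_r+\frac{Q+b^2(Q+\alpha^2)}{c^2}<P_r . \tag{17}
$$

*With $F_1,F_2$ as in (1), define*

$$
\begin{gathered}
v_0=\operatorname{Var}(F_1|X_2,X_r),\quad v_1=\operatorname{Var}(F_2|F_1,X_r),\quad v_2=\operatorname{Var}(F_2|X_r),\quad v_3=\operatorname{Var}F_2,\\
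\Gamma=\phi(\alpha^2)\left(1+\frac{1+b^2\alpha^2}{Q}\right),\qquad r_0=\frac12\log\frac{v_0}{1+\alpha^2},\qquad r_l=\frac12\log\frac{v_l}{\Gamma}\quad(l=1,2,3).
\end{gathered}
$$

*If $r_0,r_1>0$, then for every $0\le R\le\min\{r_0,r_2\}$ the capacity region of the CIC-PC contains the pair*

$$
R_1=\frac12\log\frac{1+Q}{1+Q/\alpha^2}+R,\qquad R_2=\min\{r_3,\ r_0+r_1,\ r_0+r_2-R\}-R . \tag{18}
$$

*Proof.* See the Appendix. ∎

In this scheme, a layer of power $Q$ carries about $\log\alpha$ bits of $W_1$. The relay cancels this layer at destination 2 and leaves in its place a noise of entropy power about $\phi(\alpha^2)$. By (11), this is the least possible even with a reverse link.

### A. CIC-PC with Equal Powers

In this subsection, we determine the value of the reverse link when $P_r=P$.

**Theorem 3.** *For every regular channel there are positive constants $\kappa_1,\kappa_2,\kappa_3,P_0$ with the following property. Let $P_r=P\ge P_0$, $0\le R_1\le\frac12\log(1+P)$ and $\eta=2^{R_1}/\sqrt P$. Then*

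$$
\kappa_1\eta\le\bar C(R_1)-C(R_1)\le\kappa_2\eta, \tag{19}
$$

$$
0\le\bar C(R_1)-C^+(R_1)\le\kappa_3\left(\eta^2+P^{-1/2}\right). \tag{20}
$$

*Consequently $C^+(R_1)-C(R_1)\le\kappa_2\eta$. If $\kappa\le2^{R_1}\le\sqrt P/\kappa$, where $\kappa=4\kappa_3/\kappa_1$, then also $C^+(R_1)-C(R_1)\ge\kappa_1\eta/2$.*

*Proof.* If $\eta$ is bounded away from zero, then $\bar C(R_1)=O(1)$ because $\phi(s)\ge gs$. It therefore suffices to prove the right sides of (19) and (20) for $\eta$ below a small constant.

We begin with the right side of (19). In Theorem 2, take $R=0$ and

$$
Q=\frac{2A}{|\delta|}\sqrt{sP},\qquad \alpha^2=\frac{sQ}{Q+1-s}.
$$

The first rate in (18) is then exactly $R_1$. Both $Q/P$ and $s/Q$ are $O(\eta)$, so $\alpha^2=s(1+O(\eta))\le Q$ and $\Gamma=\phi(s)(1+O(\eta))$.

Let $U,V,M$ be independent Gaussian variables with variances $P-\kappa_0Q$, $Q$ and $Q$, where $\kappa_0=3+a^2+(1+2b^2)/c^2$. Set

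$$
X_r=U,\qquad X_2=U+M,\qquad X_1=U+V-aM .
$$

Then (17) holds, $F_1=(1+a)U+V$, and $F_2=AU+bV+\delta M$. Hence $v_0=Q$ and $v_1=\delta^2Q$, so that $r_0,r_1>0$ for small $\eta$. Furthermore,

$$
\frac{v_0v_1}{1+\alpha^2}\ge\frac{\delta^2Q^2}{4s}=A^2P\ge v_3 .
$$

Since $r_2\ge r_1$, the minimum in (18) equals $r_3$. Using $1/P\le\eta^2$, we get

$$
C(R_1)\ge\frac12\log\frac{A^2(P-\kappa_0Q)}{\Gamma}\ge\bar C(R_1)-O(\eta). \tag{21}
$$

For the left side of (19), we apply (6). If $10(1+\lambda v)^2/s\le(1+A^2P)/2$, the gap is at least half a bit, which suffices because $\eta$ is bounded. Otherwise $1+\lambda v>A\sqrt{sP/20}$, so $v\ge A\eta P/(5\lambda)$ for large $P$. The gap is then at least

$$
-\frac12\log\left(1-\frac{\gamma v}{1+A^2P}\right)\ge\kappa_1\eta .
$$

The left side of (20) is Theorem 1(i). For the right side, we apply ordinary decode-and-forward with superposition coding [5, Theorem 1] to the enhanced channel. With an auxiliary variable $V$, it achieves

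$$
\begin{aligned}
R_1&<I(X_1;Y_1,Y_2|V,X_2,X_r),\\
R_2&<\min\{I(V,X_2,X_r;Y_2),\ I(V,X_2;Y_1,Y_2|X_r)\}.
\end{aligned}\tag{22}
$$

Put $Q=|\delta|^{-1}\sqrt{(1+A^2P)/g}$. Take $X_r=U$, $X_2=U+M$ and $X_1=U+V+B$, where $U,V,M,B$ are independent Gaussian variables with variances $P-Q-s$, $Q$, $Q$ and $g(s-1)/b^2$. By (3), the first mutual information in (22) equals $\frac12\log s$. The other two satisfy

$$
I(V,X_2,X_r;Y_2)\ge\frac12\log\frac{A^2(P-Q-s)}{\phi(s)},\qquad
I(V,X_2;Y_1,Y_2|X_r)\ge\frac12\log\frac{\delta^2Q^2}{(1-\rho^2)s}\ge\bar C(R_1).
$$

This proves (20). In the last range of the theorem, both $\eta^2$ and $P^{-1/2}$ are at most $\eta/\kappa$, and the remaining claims follow by subtraction. ∎

**Remark 1.** By (5), $R_1+R_2\le\frac12\log((1+A^2P)/g)$. Taking $s=P^{1/3}$ in (19) shows that the sum capacity, with or without the reverse link, is

$$
\frac12\log\frac{(b+c+d)^2(1-2\rho b+b^2)P}{b^2(1-\rho^2)}+O(P^{-1/3}).
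$$

### B. CIC-PC with a Weak Relay

In this subsection, the relay is too weak to add noticeably to the received power, and we find the whole region.

**Definition 4.** The relay is *weak* if $P_r\to\infty$ and $P_r/P\to0$ as $P\to\infty$.

**Theorem 4.** *For a regular channel with a weak relay, the Hausdorff distance between the capacity region and the union over $\tau\in[0,1]$ of the rectangles*

$$
0\le R_1\le\frac12\log(1+\tau P),\qquad
0\le R_2\le\frac12\log\frac{1+\left(b^2+d^2+2bd\sqrt{1-\tau}\right)P}{1+g\tau P} \tag{23}
$$

*tends to zero as $P\to\infty$.*

*Proof.* The converse follows from (7), since $\psi(\tau)\ge b^2>0$ and $P_r/P\to0$.

For achievability, fix a small $\epsilon>0$. Given $\tau$, let

$$
s=1+\tau P,\qquad \alpha^2=\min\{s,1/\epsilon\},\qquad Q=\epsilon^{-2},\qquad t=\max\{\tau,\epsilon\},\qquad P'=P-2Q .
$$

In Theorem 2, let $X_1,X_2$ have variance $P'$ and correlation $\sqrt{1-t}$, and let $X_r$ be independent of them with unit variance. The estimates below hold for all large $P$, uniformly in $\tau$. Condition (17) is met, and

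$$
v_0=tP',\qquad v_1\ge\frac{\delta^2tP'}{(1+|a|)^2},\qquad v_3\ge v_2=\psi(t)P' .
$$

Thus $r_0,r_1>0$ and $r_0+r_1\ge r_2$. By (18), for $0\le R\le\min\{r_0,r_2\}$ we can achieve

$$
R_1\ge\log\alpha+R-O(\epsilon),\qquad R_2\ge r_2-R,\qquad\text{where}\quad r_2\ge\frac12\log\frac{1+\psi(\tau)P}{\phi(\alpha^2)}-O(\epsilon). \tag{24}
$$

If $s\le1/\epsilon$, the choice $R=0$ comes within $O(\epsilon)$ of the corner of (23).

If $s>1/\epsilon$, then $1+\alpha^2=\alpha^2(1+\epsilon)$ and $\phi(\alpha^2)=g\alpha^2(1+O(\epsilon))$. Since $s\le1+tP$ and $\psi(\tau)\ge g$, both $r_0$ and $r_2$ are at least $\frac12\log(s/\alpha^2)-O(\epsilon)$. Choosing $R=\min\{r_0,r_2,\frac12\log(s/\alpha^2)\}$ in (24) gives

$$
R_1\ge\frac12\log s-O(\epsilon),\qquad R_2\ge\frac12\log\frac{1+\psi(\tau)P}{gs}-O(\epsilon).
$$

As $gs\le1+g\tau P$, this again reaches the corner of (23) up to $O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

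**Remark 2.** Without a relay, and for $b\le1$, the capacity region is (23) with $b^2$ in place of $g$ [17], [18]. For independent noises, a relay of negligible relative power thus lowers the interference coefficient from $b^2$ to $b^2/(1+b^2)$.

**Remark 3.** Suppose that the relay uses $2^{O(n)}$ codewords, and that $X_r^n$ can be recovered from $(W_2,Y_2^n)$ with vanishing error. This covers decode-and-forward, as well as compress-and-forward and interference forwarding whenever the relay codeword is decoded. Fano's inequality gives

$$
\begin{aligned}
h(Y_2^n|W_2)&\ge H(X_r^n|W_2)+h(bX_1^n+Z_2^n|W_2,X_r^n)-o(n)\\
&\ge h(bX_1^n+Z_2^n|W_2)-o(n).
\end{aligned}
$$

It also gives $h(X_1^n+Z_1^n|W_2)\ge\frac n2\log2\pi es-o(n)$. By the entropy power inequality for $b\le1$, or data processing for $b>1$, (12) then holds with $g_0$ in place of $g$. Wherever the gaps in Theorems 3 and 4 vanish, such codes therefore lose at least

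$$
\frac12\log\frac{1+g_0(s-1)}{1+g(s-1)}-o(1)
$$

bits of primary rate. For $\rho=0$ and $b=1$, this approaches half a bit as $R_1$ grows.

## V. Conclusions

For regular Gaussian channels with equal large powers, an ideal link from the primary destination to the cognitive destination is worth $O(2^{R_1}/\sqrt P)$ bits, and this order is exact away from the ends of the boundary. With a weak relay, the whole capacity region is given by (23) up to a vanishing gap. We have not settled the singular case $d=ab$, which contains the scalar Gaussian relay channel. Nor have we found the exact limit of $C(R_1)$ at equal powers when $2^{2R_1}$ is proportional to $P$.

## Appendix: Proof of Theorem 2

The capacity region is closed, so we may assume that $R<\min\{r_0,r_2\}$ and that $R_2$ is strictly below its value in (18). We can then write $R_2=R'+R''$ with $R',R''\ge0$ and

$$
R+R'<r_0,\qquad R''<r_1,\qquad R+R''<r_2,\qquad R+R'+R''<r_3 . \tag{25}
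$$

We use blocks $k=0,\dots,K$ of length $m$, each divided into groups of $L$ symbols. We first choose $K$ and $L$ large, then $\epsilon$ small, and then let $m\to\infty$.

Let $p$ be the density of $(X_r,X_2,F_1)$, and let $I=I(F_1;X_2|X_r)$. A tuple of blocks is *typical* if its empirical second moments are within $\epsilon$ of those under $p$. We write $\lesssim$ for inequality up to a factor $2^{mO(\epsilon)}$. Gaussian log-densities are quadratic, so on typical tuples each marginal or conditional density equals $2^{-mh}$ up to such a factor, where $h$ is the corresponding entropy.

**Codebooks.** Split $W_1$ into parts $(u_k,j_k)$, $1\le k\le K$, of $mR_B$ and $mR$ bits. Here $R_B$ is slightly below the first term of $R_1$ in (18), or zero if $\alpha=1$. Split $W_2$ into parts $w'_1,\dots,w'_{K-1}$ of $mR'$ bits each and a part $w''$ of $mKR''$ bits. Set $w'_0=w'_K=1$. Independently for each block $k\ge1$, draw the following words.

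1. For each $w'_{k-1}$, draw $\mathbf X_{r,k}$ from $p(x_r)$.
2. For each value of the *entire* message $w_2$, draw $\mathbf X_{2,k}$ from $p(x_2|x_r)$, given $\mathbf X_{r,k}(w'_{k-1})$.
3. For each $(w'_{k-1},w'_k,j_k)$, draw a bin of $2^{m(I+O(\epsilon))}$ words $\mathbf F_{1,k}$ from $p(f_1|x_r)$, given $\mathbf X_{r,k}(w'_{k-1})$.
4. For each $u_k$, draw $\mathbf G_k$ with i.i.d. $\mathcal N(0,Q(1-\alpha^{-2}))$ entries.

**Sources.** As in [7], source 1 forms

$$
\mathbf B_{K+1}=0,\qquad \mathbf B_k=\mathbf G_k+\mathbf B_{k+1}/\alpha\quad(0\le k\le K),\qquad \mathbf G_0=0. \tag{26}
$$

The entries of $\mathbf B_k$ have variance at most $Q$. In block 0, source 1 sends $\mathbf B_0$ and the other nodes are silent.

In block $k\ge1$, source 2 sends $\mathbf X_{2,k}$. Source 1 selects the first word $\mathbf F_{1,k}$ of the appropriate bin that is typical with $(\mathbf X_{r,k},\mathbf X_{2,k})$. Such a word exists with probability tending to one, by the usual covering argument [16]. It then sends $\mathbf F_{1,k}-a\mathbf X_{2,k}+\mathbf B_k$, so that

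$$
\mathbf Y_{1,k}=\mathbf F_{1,k}+\mathbf B_k+\mathbf Z_{1,k}.
$$

We analyze an ideal system in which the relay always proceeds with the correct decisions. The actual system agrees with it until the first error.

**Decoding at the relay.** Before block $k$, the relay knows $w'_{k-1}$, $\mathbf G_{k-1}$ and $\mathbf B_{k-1}+\mathbf Z_{1,k-1}$. By (26), it can compute

$$
\hat{\mathbf B}_k=\alpha(\mathbf B_{k-1}+\mathbf Z_{1,k-1}-\mathbf G_{k-1})=\mathbf B_k+\alpha\mathbf Z_{1,k-1}. \tag{27}
$$

After block $k$, it has $\mathbf Y_{1,k}-\hat{\mathbf B}_k=\mathbf F_{1,k}+\mathbf E_k$, where $\mathbf E_k=\mathbf Z_{1,k}-\alpha\mathbf Z_{1,k-1}$. Among the bins belonging to $w'_{k-1}$, it looks for the unique word that is typical with $\mathbf X_{r,k}$ and lies within distance $\sqrt{m(1+\alpha^2+\epsilon)}$ of this vector. By the volume of the ball, an independently drawn word passes with probability at most $q$, where

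$$
q\lesssim\left(\frac{1+\alpha^2}{\operatorname{Var}(F_1|X_r)}\right)^{m/2}=2^{-m(r_0+I)}.
$$

For another word $i'$ of the transmitted bin, the selection changes this bound by at most a factor 2. To see this, let $p_0$ be the probability, given $(\mathbf X_{r,k},\mathbf X_{2,k})$, that a word is typical with them. If word $i\ne i'$ is selected, then it is typical and no earlier word other than $i'$ is. The latter event does not involve word $i'$, and its probability is at most $p_0(1-p_0)^{\max\{i-2,0\}}$. These probabilities sum over $i$ to at most 2.

Since $R+R'<r_0$, the relay recovers $\mathbf F_{1,k}$, and with it $w'_k$, $j_k$, $\mathbf E_k$ and $\mathbf B_k+\mathbf Z_{1,k}$. The last vector is $\mathbf G_k$ plus independent white Gaussian noise of variance at most $1+Q/\alpha^2$. By the choice of $R_B$, the relay also recovers $u_k$.

**Transmission by the relay.** Let $\Lambda\subset\mathbb R^L$ be a lattice whose Voronoi cell $\mathcal V$ has second moment $Q$ per dimension, and put $\mu_L=Q/\operatorname{vol}(\mathcal V)^{2/L}$. By [9], the lattices can be chosen so that $2\pi e\mu_L\to1$ as $L\to\infty$. The random code includes dithers $\boldsymbol\Theta_k$, whose groups are independent and uniform on $\mathcal V$. The relay computes

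$$
\mathbf S_1=0,\qquad \mathbf S_{k+1}=\beta(\mathbf S_k+b\mathbf E_k),\qquad \beta=\alpha(1-\theta)+\theta/\alpha . \tag{28}
$$

This filter may be unstable. The relay therefore reduces its output group by group to $\mathbf T_k=(\mathbf S_k+\boldsymbol\Theta_k)\bmod\Lambda$. The groups of the $\mathbf T_k$ are uniform on $\mathcal V$ and independent of the noises and codewords.

In block $k$, the relay sends $\mathbf X_{r,k}+(\mathbf T_k-b\hat{\mathbf B}_k)/c$. By (27), $\mathbf B_k$ cancels at destination 2, which receives

$$
\mathbf Y_{2,k}=\mathbf F_{2,k}+\mathbf N_k,\qquad \mathbf N_k=\mathbf T_k+\boldsymbol\Xi_k,\qquad \boldsymbol\Xi_k=\mathbf Z_{2,k}-\alpha b\mathbf Z_{1,k-1}, \tag{29}
$$

where $\mathbf F_{2,k}=b\mathbf F_{1,k}+\delta\mathbf X_{2,k}+c\mathbf X_{r,k}$.

The vectors $\mathbf N_k$ depend only on the channel noises and the dithers. Collect the entries at one group position in blocks $1,\dots,K$ into vectors $N,\Theta\in\mathbb R^{KL}$. The pairs $(N,\Theta)$ are i.i.d. over the $m/L$ positions.

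**Lemma 1.** *As $K,L\to\infty$, we have $\frac1{KL}h(N|\Theta)\le\frac12\log2\pi e\Gamma+o(1)$.*

*Proof.* Let $\omega=1+\alpha^2b^2$ be the variance of an entry of $\Xi_k$. We first consider the unreduced Gaussian noise $\tilde N_k=S_k+\Xi_k$. Since $\Xi_k=D_k+bE_k$, equations (28) and (3) give, for $k\ge2$,

$$
\tilde N_k-\beta\tilde N_{k-1}=\Xi_k-\beta D_{k-1}=(Z_{0,k}-\alpha Z_{0,k-1})+\theta\left(D_k-\frac{D_{k-1}}{\alpha}\right). \tag{30}
$$

In each coordinate, these $K-1$ differences have a tridiagonal covariance matrix, with diagonal entries $\phi(\alpha^2)(1+\alpha^{-2})$ and off-diagonal entries $-\phi(\alpha^2)/\alpha$. Its determinant is

$$
\phi(\alpha^2)^{K-1}\sum_{i=0}^{K-1}\alpha^{-2i}\le K\phi(\alpha^2)^{K-1}.
$$

The map from $\tilde N$ to $\tilde N_1$ and these differences has unit determinant, and $\tilde N_1=\Xi_1$. Therefore

$$
h(\tilde N)\le\frac L2\log\left((2\pi e)^K K\omega\,\phi(\alpha^2)^{K-1}\right). \tag{31}
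$$

We now account for the reduction, applying $\bmod\ \Lambda$ in each block:

$$
h(N|\Theta)\le h(N)-I(N\bmod\Lambda;\Theta) \tag{32}
$$

$$
\le h(N)-K\log\operatorname{vol}(\mathcal V)+h(\tilde N) \tag{33}
$$

$$
\le\frac{KL}2\log\left(2\pi e\mu_L\left(1+\frac\omega Q\right)\right)+h(\tilde N). \tag{34}
$$

Here (32) is data processing. Inequality (33) holds because $N\bmod\Lambda=(\tilde N+\Theta)\bmod\Lambda$ is uniform on $\mathcal V^K$, and reduction modulo a lattice cannot increase differential entropy. Inequality (34) holds because $N$ has second moment $Q+\omega$ per dimension. The lemma follows from (31) and (34). ∎

**Decoding at destination 2.** The conditional density of $N$ given $\Theta$ is bounded, since each $N_k$ contains the fresh Gaussian term $Z_{2,k}$. Apply the law of large numbers to its logarithm. By Lemma 1, there is a set $\mathcal S$, depending only on the dithers, that contains $(\mathbf N_1,\dots,\mathbf N_K)$ with probability tending to one and has volume at most $(2\pi e\Gamma')^{mK/2}$. Here $\Gamma'$ can be taken so close to $\Gamma$ that (25) remains true with $\Gamma'$ in place of $\Gamma$.

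A *candidate* consists of a value of $w_2$, values of $j_1,\dots,j_K$, and one word from each of the corresponding bins. Destination 2 accepts a candidate if its triple of words is typical in every block and $(\mathbf Y_{2,k}-\mathbf F_{2,k})_{k=1}^K\in\mathcal S$. It outputs the value of $w_2$ of an accepted candidate. The true candidate is accepted with probability tending to one.

Condition on the messages, noises, dithers, transmitted words and transmitted bins. Consider a candidate with a wrong $w_2$. In every block its word $\mathbf X_{2,k}$ is fresh, meaning that it is not among the conditioned words. Each block is of one of three types.

- *Type 1:* $(w'_{k-1},w'_k,j_k)$ is correct. Only $\mathbf X_{2,k}$ is fresh.
- *Type 2:* $w'_{k-1}$ is correct but $(w'_k,j_k)$ is not. Both $\mathbf X_{2,k}$ and $\mathbf F_{1,k}$ are fresh.
- *Type 3:* $w'_{k-1}$ is wrong. All three words are fresh.

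On typical triples, the density from which the fresh words are drawn is $\lesssim2^{-mI}$ times their conditional density under $p$, given the other words of the triple. Hence, in a block of type $l$, the density of the candidate's $\mathbf F_{2,k}$, restricted to the event of typicality, is

$$
\lesssim 2^{-mI}(2\pi e v_l)^{-m/2}.
$$

The fresh words of different blocks are independent. A candidate with types $l_1,\dots,l_K$ is therefore accepted with probability

$$
\lesssim\prod_{k=1}^K2^{-mI}\left(\Gamma'/v_{l_k}\right)^{m/2}. \tag{35}
$$

To count the candidates of given types, assign to each block a factor $2^{mR''}$ for $w''$ and a factor $\lesssim2^{mI}$ for the word in the bin. Blocks of types 2 and 3 contribute a further $2^{mR}$ for $j_k$. Blocks of type 3 contribute a further $2^{mR'}$ for $w'_{k-1}$. By (25), each block then contributes an exponentially small factor to the union bound. There are at most $3^K$ type patterns, so the error probability tends to zero.

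**Power.** By (17), typicality and the law of large numbers, every transmitted block meets its power limit with probability tending to one. A node sends zeros in any block that would exceed its limit, and we count this as an error. Some realization of the codebooks and dithers thus gives a deterministic code that obeys the energy constraints and has vanishing error probability. Its rates are

$$
\frac{K}{K+1}(R_B+R)\qquad\text{and}\qquad\frac{(K-1)R'+KR''}{K+1}.
$$

Letting $K\to\infty$ proves Theorem 2. ∎
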